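# Multi-agent Performative Prediction: The Exact Carrying Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several agents predict an outcome that reacts to their predictions, learning can become chaotic. In the example of Piliouras and Yu, the agents act as one large agent, and a smaller learning rate removes the chaos. We show that there is a second phase transition, which small learning rates do not remove, and we locate it exactly. Suppose each of $n\ge2$ agents pushes the outcome against its own prediction, with slopes between $\mu$ and $\lambda$, and let
$$n^*=\frac{8(\lambda+\mu)}{(\lambda-\mu)^2}.$$
If $n<n^*$, there is a unique stable point, and all learners with sublinear linearized regret approach it on average, even under nonlinear influence. If $n>n^*$, there is a linear regression problem with a unique stable and optimal predictor on which exponentiated gradient has a positive Lyapunov exponent. This holds on an open set of initial states and for every sufficiently small learning rate. Above the same threshold, the agents can simulate any symmetric matrix game. For arbitrary no-regret learners, the capacity is exactly $n^*/2$.

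## 1 Introduction

In performative prediction [20], deploying a model changes the data on which it is judged. Piliouras and Yu [21] considered many agents who predict the same outcome, and asked whether competition can turn stable learning into chaos. They showed that exponentiated gradient converges when its learning rate is small, and can be Li–Yorke chaotic when the learning rate is large relative to the collective influence. They left open whether such a threshold exists for general distribution maps and other learning algorithms.

In their chaotic orbits all agents hold the same model, so a single agent with their total influence behaves identically. Every population in their model becomes stable once it learns slowly enough. This leaves the role of competition itself undecided.

**Question.** *Can agents who are each stable alone become chaotic together, however slowly they learn? If so, exactly how many agents can a market carry?*

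Consider funds that forecast returns. A fund that expects a high return buys the asset, which lowers that return. The feedback is negative, so a fund learning alone corrects its own errors. The strength of the feedback, however, varies across directions, because each fund sizes its positions with its own risk model. We show that this variation determines the capacity of the market.

### 1.1 Our model

We use the regression model of [21] with a general influence map $F_i$ for agent $i$. The map may be nonlinear, and its slopes lie between $\mu_i\ge0$ and $\lambda_i$. The definition in [21] allows arbitrary linear maps, while the theorems there concern the scalar case $\mu_i=\lambda_i$. Our results are stated in terms of the *load*
$$\rho=\sum_{i=1}^n\frac{(\lambda_i-\mu_i)^2}{8(\lambda_i+\mu_i)}.$$
For agents with common bounds $\mu<\lambda$, we have $\rho=n/n^*$.

### 1.2 Our results

If $\rho<1$, the stable point is unique, and exponentiated gradient with small constant learning rates converges to it from every interior state (Theorem 4.1). The case $\rho=0$ gives the convergence theorem of [21] without its assumptions of properness, isolated equilibria and comparable learning rates.

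Our main result is the converse (Theorem 4.2). For all $0\le\mu<\lambda$ and every $n\ge2$ with $n>n^*$, some instance of the linear model of [21] is chaotic at all small learning rates. The agents share their features, algorithm and learning rate. The unique stable predictor has zero excess loss. Nevertheless, on an open set of initial states, the excess loss stays bounded away from zero and small perturbations grow exponentially. For example, with slopes in $[0.3,1]$, any 21 sufficiently cautious agents converge, while 22 can be chaotic.

The shared features in Theorem 4.2 are linearly dependent. The same sharp result holds when each agent has its own independent features. With features that are both shared and independent, unequal learning rates still produce chaos, though our bound on the required influence is larger (Theorem 4.3).

Section 5 treats other algorithms. The exact threshold is $\rho=1$ for linearized regret and $\rho=1/2$ for ordinary regret. In realizable instances, calibrated agents converge at every load (Theorem 5.1). Above $\rho=1$, the model contains every symmetric game, and finding a stable point is PPAD-hard (Theorem 5.2).

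**Related work.** Known guarantees for multi-agent performative prediction mostly limit the size of the feedback [18, 26]. Mahrous and Di Pietro [16] give a spectral threshold for retraining that is sharp under such size bounds. In our model it reads $\sum_i\lambda_i<1$. Our condition uses the sign of the feedback: it holds whenever $\sum_i\lambda_i<8$, and it can hold with arbitrarily large total influence. For unsigned feedback, Anagnostides et al. [1] prove PPAD-hardness just above the contraction threshold. Farina and Perdomo [7] show that no-regret learners always produce a stable *mixture* of models. Theorem 5.1 determines when that mixture must concentrate on a stable point.

Our positive results use Rosen's weighted monotonicity [22] and its standard consequences for learning [17]. Sufficient conditions for monotonicity in heterogeneous aggregative games appear in [6], and the constant $1/8$ is familiar from eigenvalue bounds for Jordan products [24]. Local stability under heterogeneous learning has been studied in macroeconomics [11, 12].

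Population and replicator dynamics with freely chosen interactions can have arbitrarily complex behavior [2, 15, 23]. Our auxiliary Lemma 4.5 is a result of this kind and follows the method of realization of vector fields of Poláčik and Vakulenko (see [25]). The new difficulty is to produce chaos from symmetric negative feedback, with a unique stable point, at any load above one. We also use the diagonal scaling of Fisher and Fuller [9] and the usual mode decomposition for synchronization [19].

## 2 Preliminary

### 2.1 Multi-agent Performative Prediction

Let $x\in\mathbb R^d$ be a latent feature vector with $\mathbb E[xx^\top]=I$, and let $x_0$ be square-integrable noise with $\mathbb E[x_0x]=0$. A *predictor* $p\in\mathbb R^d$ forecasts $\langle p,x\rangle$. Agent $i$ chooses $p^i$ from a compact convex class $\mathcal C_i$. The profile $\vec p=(p^1,\dots,p^n)$ induces the outcome
$$y=\langle q(\vec p),x\rangle+x_0,\qquad q(\vec p)=q^0-\sum_{i=1}^nF_i(p^i).$$
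The mean squared error of $p$ is $|p-q(\vec p)|^2+\mathbb E x_0^2$. We call the first term the *excess loss*.

A profile is *stable* if each $p^i$ minimizes $|\cdot-q(\vec p)|^2$ over $\mathcal C_i$. It is *optimal* if it minimizes $\sum_i|p^i-q(\vec p)|^2$. An instance is *realizable* if $q(p^*,\dots,p^*)=p^*$ for some $p^*\in\bigcap_i\mathcal C_i$.

**Definition 2.1.** Let $0\le\mu\le\lambda$ with $\lambda>0$, and put $c=(\lambda+\mu)/2$ and $r=(\lambda-\mu)/2$. A map $F$ has *type* $(\mu,\lambda)$ if $p\mapsto F(p)-cp$ is $r$-Lipschitz. If each $F_i$ has type $(\mu_i,\lambda_i)$, the *load* is $\rho=\sum_i r_i^2/(4c_i)$.

Symmetric matrices with spectrum in $[\mu,\lambda]$ have this type. So do gradients of $\mu$-strongly convex, $\lambda$-smooth functions. Since $r\le c$, every map of type $(\mu,\lambda)$ is monotone.

### 2.2 Learning dynamics

Agent $i$ observes features $V_i^\top x$, whose covariance is $V_i^\top V_i$. Its parameter $\theta^i$ lies in a probability simplex, and $p^i=V_i\theta^i$. Thus $\mathcal C_i$ is the convex hull of the columns $v^i_k$ of $V_i$. With $q_t=q(\vec p_t)$, exponentiated gradient [14] is the update
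$$\theta^i_{t+1,k}\ \propto\ \theta^i_{t,k}\exp\big(-2\eta_i\langle v^i_k,\,p^i_t-q_t\rangle\big).\tag{1}$$
If the agents share a matrix $V$ of full row rank and each $F_i$ is a matrix $\Lambda_i$, this is the location-scale model of [21], with influence maps $V^+\Lambda_iV$ on parameters.

**Definition 2.2.** An instance is *chaotic at all small learning rates*, with speeds $\nu_1,\dots,\nu_n>0$, if there are a nonempty open set $U$ of interior states and constants $\eta_*,c_0,\chi>0$ with the following properties.

1. Suppose agent $i$ uses the rate $\nu_i\eta^{(t)}$ in round $t$, where $0<\eta^{(t)}\le\eta_*$. Then for all $\vec\theta_0\in U$ and all $t$,
$$\sum_i|p_t^i-q_t|^2\ge c_0,\qquad \Big\|\frac{\partial\vec\theta_t}{\partial\vec\theta_0}\Big\|\ge c_0\exp\Big(\chi\sum_{s<t}\eta^{(s)}\Big).$$
2. For each constant schedule $0<\eta\le\eta_*$, the update map has positive topological entropy.

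Positive entropy implies Li–Yorke chaos [3]. The first property adds that the chaos is visible from an open set of initial states.

### 2.3 Dynamical systems

**Definition 2.3.** A nonempty compact invariant set $\Gamma$ of a $C^1$ flow $\varphi^t$ is a *chaotic attractor* if the following hold for some $T>0$.

1. There is a compact neighborhood $\mathcal N$ with $\varphi^T(\mathcal N)\subset\operatorname{int}\mathcal N$ and $\Gamma=\bigcap_{j\ge0}\varphi^{jT}(\mathcal N)$.
2. There are a nonzero continuous $D\varphi^T$-invariant subbundle $E$ over $\Gamma$ and constants $C>0$ and $\alpha>\beta\ge0$ such that $D\varphi^{jT}$ expands every vector of $E$ by at least $e^{\alpha j}/C$, and has norm at most $Ce^{\beta j}$ on the quotient by $E$.

This is a form of partial hyperbolicity. A locally invariant submanifold is *normally contracting* over $\Gamma$ if the linearized flow on its normal bundle over $\Gamma$ decays at a uniform exponential rate. The following facts are standard, and Appendix A gives the arguments.

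**Lemma 2.4.**

(a) *Let $\Gamma$ be a chaotic attractor. If a positive time map of another flow is sufficiently $C^1$-close to $\varphi^T$ on $\mathcal N$, that flow has a chaotic attractor near $\Gamma$.*

(b) *If $\Gamma$ is a chaotic attractor within a locally invariant submanifold that is normally contracting over $\Gamma$, it is a chaotic attractor of the whole flow.*

(c) *Let $\Gamma$ be a chaotic attractor of a smooth vector field $X$, and let $O$ be a neighborhood of $\Gamma$. There are an open set $O'\supset\Gamma$ and $h_*,c_0,\chi>0$ such that the following holds for all $X'$ sufficiently $C^1$-close to $X$. The iterates $w_{t+1}=w_t+h_tX'(w_t)$ with $w_0\in O'$ and $0<h_t\le h_*$ stay in $O$ and satisfy $\|\partial w_t/\partial w_0\|\ge c_0\exp(\chi\sum_{s<t}h_s)$. With constant steps, the iteration has positive topological entropy.*

We also use two forms of Fenichel's theorem [8].

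* Consider a compact, normally contracting invariant manifold of a smooth flow, on which the flow is isometric in some metric. Under small smooth perturbations it persists as a $C^1$-close, locally invariant, normally contracting manifold. This manifold contains all complete orbits that stay near it.
* Consider a smooth system $\dot z_1=f(z_1,z_2)$, $\dot z_2=\nu g(z_1,z_2)$. Suppose $g$ vanishes on a smooth graph over a closed ball, and all eigenvalues of $\partial g/\partial z_2$ have negative real part there. For large $\nu$ there is a locally invariant, normally contracting graph, which converges to the given one in $C^1$ as $\nu\to\infty$.

## 3 The Load: Stability and Optimality

All our convergence results below the capacity rest on one inequality.

**Lemma 3.1.** *For two profiles $\vec p,\vec p\,'$, let $\Delta_i=p^i-p'^i$, $u=q(\vec p\,')-q(\vec p)$ and $S=\sum_ic_i|\Delta_i|^2$. Then*
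$$\sum_ic_i\langle\Delta_i+u,\Delta_i\rangle\ge(1-\rho)S.$$

*Proof.* Put $\bar\Delta=\sum_ic_i\Delta_i$ and $e=u-\bar\Delta$. By Definition 2.1 and Cauchy–Schwarz, $|e|\le\sum_ir_i|\Delta_i|\le2\sqrt{\rho S}$. The left side equals $S+|\bar\Delta|^2+\langle e,\bar\Delta\rangle\ge S-|e|^2/4$. ∎

**Proposition 3.2.** *A stable profile exists. It is unique if $\rho<1$, and it is unique at every load if the agents share their class. In a realizable instance, $(p^*,\dots,p^*)$ is stable and optimal.*

*Proof.* Stable profiles are the fixed points of the continuous map that projects $q(\vec p)$ onto each $\mathcal C_i$, so Brouwer's theorem gives existence. For two stable profiles, adding the first-order conditions gives $\langle\Delta_i+u,\Delta_i\rangle\le0$ for each $i$. If $\rho<1$, Lemma 3.1 forces $S=0$.

With a shared class, all agents agree in a stable profile. Hence all $\Delta_i$ equal one vector $\Delta$. Monotonicity gives $\langle u,\Delta\rangle\ge0$, so $\Delta=0$. The last claim holds because every excess loss vanishes. ∎

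For a single agent, monotonicity gives Lemma 3.1 with $\rho$ replaced by $0$. The convergence results below therefore hold for a lone agent of any type.

## 4 The Carrying Capacity: Convergence and Chaos

### 4.1 Converging below the Capacity

**Theorem 4.1 (Convergence).** *Suppose $\rho<1$, and let $\vec p^{\,*}$ be the stable profile. There is $\eta_*>0$ such that, for all rates $\eta_1,\dots,\eta_n\in(0,\eta_*]$ and every interior initial state, the dynamics (1) satisfy $\sum_t|\vec p_t-\vec p^{\,*}|^2<\infty$. In particular, $\vec p_t\to\vec p^{\,*}$.*

The proof, in Appendix B, shows that a weighted sum of relative entropies decreases in every round.

### 4.2 Chaos above the Capacity

**Theorem 4.2 (Chaos).** *Let $0\le\mu<\lambda$, and let $n\ge2$ satisfy $n(\lambda-\mu)^2>8(\lambda+\mu)$. There is a realizable instance with $n$ agents, shared features, and symmetric influence matrices of type $(\mu,\lambda)$ that is chaotic at all small learning rates, with equal speeds. The same holds with agent-specific features, each of positive definite covariance.*

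**Theorem 4.3 (Chaos from unequal learning rates).** *Let $\lambda_1,\lambda_2>0$ satisfy $\lambda_1\lambda_2^2>8(1+\lambda_2)(2+\lambda_2)$. There is a realizable two-agent instance with shared features of positive definite covariance, and symmetric influence matrices of types $(0,\lambda_1)$ and $(0,\lambda_2)$, that is chaotic at all small learning rates for suitable speeds.*

Taking $\lambda_2=2+2\sqrt3$ covers every total influence above $8+6\sqrt3\approx18.4$.

We first reduce both theorems to a differential equation. We then show that a failure of monotonicity in two dimensions is enough to embed a chaotic system. Finally, we arrange the agents so that they synchronize on that system. Lemmas 4.4, 4.5 and 4.8 are proved in Appendix C.

#### From a Differential Equation to Exponentiated Gradient

For a positive vector $\gamma$, define $\psi_\gamma$ coordinatewise by $\psi_\gamma(z)_k=(e^{\gamma_kz_k}-1)/\gamma_k$.

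**Lemma 4.4.** *Let $W_i$ be invertible matrices, let $\Lambda_i$ be symmetric positive semidefinite, and let $\nu_i>0$. Suppose that*
$$\dot z_i=-\nu_iW_i^\top\Big(W_i\psi_\gamma(z_i)+\sum_l\Lambda_lW_l\psi_\gamma(z_l)\Big),\qquad i\in[n],\tag{2}$$
*has a chaotic attractor that avoids the origin. Then some realizable instance, with symmetric influence matrices of the same types as the $\Lambda_i$, is chaotic at all small learning rates with speeds $\nu_i$. Its features can be taken to be shared, or to be agent-specific with positive definite covariance. If all $W_i$ are equal, they can be shared with positive definite covariance.*

The next lemma supplies a chaotic Lotka–Volterra system, written in logarithmic coordinates.

**Lemma 4.5.** *There are an integer $m$, an invertible $N_0\in\mathbb R^{m\times m}$ and a radius $R_0$ with the following property. For every $\delta>0$ there are $\gamma\in(0,\delta)^m$ and $N$ with $\|N-N_0\|<\delta$ such that all eigenvalues of $N$ have positive real part, and $\dot z=-N\psi_\gamma(z)$ has a chaotic attractor $\Gamma\subset\{0<|z|<R_0\}$.*

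#### From Two Dimensions to a Chaotic Attractor

**Lemma 4.6.** *Let $M\in\mathbb R^{2\times2}$ have positive determinant and an indefinite quadratic form. There are a basis $a,b$ and a number $\kappa>0$ with $\kappa\ne1$ such that*
$$[a\ b]^\top M[a\ b]=J:=\begin{pmatrix}0&1\\-\kappa&0\end{pmatrix}.$$
*Given $N,\gamma,\Gamma$ from Lemma 4.5, put*
$$Y=\frac{N^\top+\kappa N}{1-\kappa^2},\qquad Z=\begin{pmatrix}I&I\\ \kappa Y^\top&Y\end{pmatrix},\qquad \widehat N=Z^\top(J\otimes I)Z.$$
*Then $Z$ is invertible, and $\Gamma\times\{0\}$ is a chaotic attractor of $\dot z=-\widehat N\psi_{(\gamma,\gamma)}(z)$.*

*Proof.* Take independent vectors $a,b$ on which the quadratic form vanishes. The numbers $a^\top Mb$ and $b^\top Ma$ have a negative product because $\det M>0$. Their sum is nonzero because the form is nonzero. Rescaling $b$ gives $J$.

Since $Y-\kappa Y^\top=N^\top$, block multiplication gives
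$$\widehat N=\begin{pmatrix}\kappa N&N^\top+\kappa N\\0&N^\top\end{pmatrix}.$$
Thus $Z$ is invertible whenever $N$ is. The second block of variables evolves independently, with stable Jacobian $-N^\top$ at zero. When it is zero, the first block follows the system of Lemma 4.5 at speed $\kappa$. Apply Lemma 2.4(b). ∎

#### From the Load to a Synchronized Population

Fix $n\ge2$ and a type $(\mu,\lambda)$ with $\mu<\lambda$, so that $\rho=nr^2/(4c)$. Let $R$ rotate $\mathbb R^3$ by $2\pi/n$ about $e_1$, and let $\omega=e^{2\pi\mathrm i/n}$. The matrices $P_k=\frac1n\sum_{l=1}^n\omega^{kl}R^l$ are Hermitian projections. We have $P_0=e_1e_1^\top$, and $P_ke_1=0$ for $1\le k<n$. We identify $\mathbb R^2$ with the span of $e_1,e_2$.

**Lemma 4.7.** *There are a symmetric $\Lambda\in\mathbb R^{3\times3}$ of type $(\mu,\lambda)$ and a unit vector $a_*$ with $n\,a_*^\top P_0\Lambda a_*=-\rho$. If $\rho>1$, the matrices $M_k=I+nP_k\Lambda$ have the following properties.*

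(a) *$M_0=M\oplus1$, where $M$ satisfies the hypotheses of Lemma 4.6.*

(b) *With $a,b$ from that lemma and $B=[a\ b\ e_3]$, the leading principal minors of $B^\top M_kB$ are real and positive for $1\le k<n$.*

*Proof.* Take a unit vector $a_*\in\mathbb R^2$ with first coordinate $r/(2c)$, and a reflection $Q$ of $\mathbb R^2$ with $Qa_*=-e_1$. Put $\Lambda=(cI+rQ)\oplus\mu$. Then
$$a_*^\top P_0\Lambda a_*=\frac r{2c}\Big(\frac r2-r\Big)=-\frac{r^2}{4c}.$$
For (a), we have $a_*^\top Ma_*=1-\rho<0$, $e_2^\top Me_2=1$ and $\det M=1+n\Lambda_{11}>0$.

For (b), put $s=(P_k)_{22}\in[0,1]$. The identity $a^\top Ma=0$ says that $a_1(\Lambda a)_1=-|a|^2/n$. Hence $a_2(\Lambda a)_2=a^\top\Lambda a+|a|^2/n>0$. The three minors are
$$|a|^2+ns\,a_2(\Lambda a)_2,\qquad(\det B)^2(1+ns\Lambda_{22}),\qquad(\det B)^2\det(I+nP_k\Lambda P_k),$$
and each is positive. ∎

Write $\Sigma_\varepsilon=\operatorname{diag}(1,\varepsilon,\varepsilon^2)$.

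**Lemma 4.8.** *Let $T\in\mathbb C^{3\times3}$ have real positive leading principal minors, and let $0<h_-\le h_+$. For all sufficiently small $\varepsilon>0$, the system $\dot\xi=-(\Sigma_\varepsilon T\Sigma_\varepsilon\otimes I)H(t)\xi$ is exponentially stable, uniformly over continuous real symmetric $H(t)$ with spectrum in $[h_-,h_+]$.*

*Proof of Theorem 4.2.* Take $N,\gamma,\Gamma$ from Lemma 4.5 with $\delta=1$. Take $\Lambda,B$ from Lemma 4.7 and $Z$ from Lemma 4.6. Put $\widetilde Z=Z\oplus I_m$, $\psi=\psi_{(\gamma,\gamma,\gamma)}$, and
$$W=(B\Sigma_\varepsilon\otimes I_m)\widetilde Z,\qquad W_j=(R^j\otimes I_m)W,\qquad\Lambda_j=R^j\Lambda R^{-j}\otimes I_m.$$
Each $\Lambda_j$ is symmetric of type $(\mu,\lambda)$. With all speeds equal to one, (2) becomes
$$\dot z_j=-W^\top\Big(W\psi(z_j)+\sum_l(R^{l-j}\Lambda\otimes I)W\psi(z_l)\Big).$$
The diagonal $z_1=\dots=z_n=z$ is invariant, and on it
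$$\dot z=-W^\top(M_0\otimes I)W\psi(z)=-(\varepsilon\widehat N\oplus\varepsilon^4I)\psi(z).$$
By Lemmas 4.6 and 2.4(b), $\Gamma\times\{0\}\times\{0\}$ is a chaotic attractor within the diagonal. This set does not depend on $\varepsilon$.

We next show that the diagonal is normally contracting over it. The complexified normal space is the sum of the modes $\delta z_j=\omega^{kj}\zeta$ for $1\le k<n$. Mode $k$ evolves by
$$\dot\zeta=-W^\top(M_k\otimes I)W\,D\psi(z(t))\,\zeta.$$
In the coordinate $\xi=\widetilde Z^{-\top}\zeta$, this reads
$$\dot\xi=-(\Sigma_\varepsilon B^\top M_kB\Sigma_\varepsilon\otimes I)H(t)\xi,\qquad H(t)=\widetilde Z\,D\psi(z(t))\,\widetilde Z^\top.$$
The matrix $D\psi$ is positive diagonal, so on the attractor $H(t)$ has positive spectral bounds independent of $\varepsilon$. By Lemmas 4.7(b) and 4.8, all these modes decay for small $\varepsilon$. Lemma 2.4(b) gives a chaotic attractor of (2) that avoids the origin, and Lemma 4.4 completes the proof. ∎

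*Proof of Theorem 4.3.* On $\mathbb R^2$, put $\Lambda_2=\operatorname{diag}(0,\lambda_2)$, $\tau=1/(1+\lambda_2)$ and $G=(I+\Lambda_2)^{-1}=\operatorname{diag}(1,\tau)$. Choose a unit vector $v$ with $|Gv|=(1+\tau)/2$. Let $\Lambda_1=\lambda_1vv^\top$ and $M=I+G\Lambda_1$. Then $\det M=1+\lambda_1\langle v,Gv\rangle>0$.

The symmetric part of $M$ has eigenvalues $1+\frac{\lambda_1}2(\langle v,Gv\rangle\pm|Gv|)$. Since $\langle v,Gv\rangle=(|Gv|^2+\tau)/(1+\tau)$, the smaller one is
$$1-\frac{\lambda_1(1-\tau)^2}{8(1+\tau)}=1-\frac{\lambda_1\lambda_2^2}{8(1+\lambda_2)(2+\lambda_2)}<0.$$
So Lemma 4.6 applies. Consider (2) with influence matrices $\Lambda_i\otimes I$, speeds $(1,\nu)$, the map $\psi=\psi_{(\gamma,\gamma)}$, and $W_1=W_2=W=([a\ b]\otimes I)Z$. The second agent is at rest when
$$\psi(z_2)=-W^{-1}(G\Lambda_1\otimes I)W\psi(z_1).\tag{3}$$
As $\delta\to0$ in Lemma 4.5, $W$ tends to an invertible matrix. The right side of (3) therefore stays bounded on $|z_1|\le R_0+1$. The range of $\psi$ contains $(-1/\delta,\infty)^{2m}$, so for small $\delta$, equation (3) defines a smooth graph over this ball.

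The Jacobian of the second agent's field in $z_2$ is $-\nu W^\top((I+\Lambda_2)\otimes I)W\,D\psi(z_2)$. This is minus a product of two positive definite matrices, so its eigenvalues are negative. On the graph (3), the first agent follows
$$\dot z_1=-W^\top(M\otimes I)W\psi(z_1)=-\widehat N\psi(z_1).$$
For large $\nu$, Fenichel's theorem and Lemma 2.4(a,b) give a chaotic attractor of (2) that avoids the origin. Apply Lemma 4.4 with $W_1=W_2$. ∎

## 5 Beyond Exponentiated Gradient

For any sequence of profiles, define the regret and the linearized regret of agent $i$ by
$$\mathrm{Reg}_i=\max_{p\in\mathcal C_i}\sum_{t<T}\big(|p^i_t-q_t|^2-|p-q_t|^2\big),\qquad \mathrm{LReg}_i=\max_{p\in\mathcal C_i}\sum_{t<T}2\langle p^i_t-q_t,\,p^i_t-p\rangle.$$
With their usual step sizes, gradient descent, mirror descent and their adaptive variants have $\mathrm{LReg}_i=o(T)$. Following [10, 13], agent $i$ is *weakly calibrated* if $\sum_{t<T}\langle p^i_t-q_t,g(p^i_t)\rangle=o(T)$ for every Lipschitz map $g:\mathcal C_i\to\mathbb R^d$. Those works attain this property under the additional assumption that $\mathcal C_i$ contains every possible $q_t$.

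**Theorem 5.1.** *Let $\vec p^{\,*}$ be stable, and let $S_t=\sum_ic_i|p^i_t-p^{*i}|^2$.*

(a) *Every sequence of profiles satisfies*
$$2(1-\rho)\sum_{t<T}S_t\le\sum_ic_i\mathrm{LReg}_i,\qquad(1-2\rho)\sum_{t<T}S_t\le\sum_ic_i\mathrm{Reg}_i.$$

(b) *Both thresholds are exact for $n\ge2$ agents of any common type. If $\rho\ge1$, there are an instance with a unique stable profile and algorithms with sublinear linearized regret for which $S_t$ is a positive constant. If $\rho\ge1/2$, the same holds for ordinary regret.*

(c) *Suppose the instance is realizable, $\vec p^{\,*}=(p^*,\dots,p^*)$, and all agents are weakly calibrated. Then $\sum_{t<T}S_t=o(T)$ at every load.*

**Theorem 5.2.** *Let $n,\mu,\lambda$ be as in Theorem 4.2. For every loss matrix $G\in\mathbb R^{m\times m}$ there are $\varepsilon>0$ and an instance with symmetric influence matrices of type $(\mu,\lambda)$, in which each agent has $m$ features of its own, such that the following hold.*

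(a) *With a common rate $\eta$, the set $\theta^1=\dots=\theta^n$ is invariant. On it, (1) is the multiplicative weights update $\theta_{t+1,k}\propto\theta_{t,k}\exp(-2\varepsilon\eta(G\theta_t)_k)$.*

(b) *The stable parameter profiles are exactly $(\theta,\dots,\theta)$, where $\theta$ is a symmetric Nash equilibrium of $G$.*

*In particular, for $n=2$ and any fixed type with $\rho>1$, computing an exact stable profile is PPAD-hard.*

For $\rho<1$, in contrast, Lemma 3.1 makes the stable profile the solution of a strongly monotone Lipschitz variational inequality. Projected gradient steps solve such a problem at a linear rate. Both theorems are proved in Appendix D.

## 6 Conclusion

For cautious learners under negative feedback, the carrying capacity is $8(\lambda+\mu)/(\lambda-\mu)^2$. It is infinite when influence is the same in every direction, and finite under any variation. Below it, convergence is guaranteed. Above it, agents who are each stable alone can be chaotic together at every small learning rate.

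The chaos theorems are worst-case existence results. We do not estimate the dimension, the Lyapunov exponent or the size of the chaotic basin, and we prove sharpness only for agents of a common type. The exact threshold for exponentiated gradient with features that are both shared and independent remains open. When all $\mu_i=0$, Theorems 4.1 and 4.3 place it at a total influence between $8$ and $8+6\sqrt3$.

## A Proof and Details for Lemma 2.4

Replace $T$ by a multiple so that the least expansion of $D\varphi^T$ on $E$ exceeds both $4$ and four times its greatest norm on the quotient. Extend $E$ continuously to a neighborhood of $\Gamma$, and write $v=v_E+v_\perp$. Choose $s>0$ small, and replace $\mathcal N$ by a forward image close to $\Gamma$. On $\mathcal N$, the derivative $D\varphi^T$ maps the cone $|v_\perp|\le s|v_E|$ into the cone of aperture $s/2$ and at least doubles $|v_E|$. Every sufficiently $C^1$-close map has the same properties and sends $\mathcal N$ into its interior.

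For (a), the perturbed attractor is the intersection of the forward images of $\mathcal N$. It is invariant under the perturbed flow, since its small time translates are invariant subsets of $\mathcal N$. The cone criterion [4, Appendix B] gives a continuous invariant bundle inside the cones. The expansion on this bundle and the norm on its quotient are close to their unperturbed values, so the gap between them persists.

For (b), choose a time map that contracts the distance to the submanifold near $\Gamma$. A thin normal thickening of a small trapping neighborhood is again trapping, and its maximal invariant set is $\Gamma$. On the ambient quotient by $E$, the derivative is block triangular. One diagonal block grows at rate at most $\beta$, and the other decays. Its norm is therefore $O((1+j)e^{\beta j})$, and it suffices to increase $\beta$ slightly.

For (c), take $\mathcal N$ so small that its forward orbit lies in a compact subset of the interior of $O$, and let $O'=\operatorname{int}\mathcal N$. Group the steps into blocks of total length in $[T,T+h_*]$. By Gronwall's inequality, the composition over each block is $C^1$-close to $\varphi^T$. Each block therefore preserves $\mathcal N$ and the cones, and doubles $|v_E|$. The derivative over an incomplete block has uniformly bounded inverse. This gives the growth estimate.

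With constant steps, the images of a short curve tangent to the cones have exponentially growing length. Below a fixed small scale, arc length and distance along such curves are comparable. Points equally spaced at this scale on the $j$th image thus give exponentially many separated orbit segments, so the entropy is positive. ∎

## B Proof and Details for Theorem 4.1

Let $v_{\max}>0$ bound the norms of all feature columns. Let $g_{\max}>0$ bound $\|2V_i^\top(p^i-q(\vec p))\|_\infty$ over all agents and profiles. Put $\bar c=\sum_ic_i$ and
$$\eta_*=\min\Big\{\frac1{4g_{\max}},\ \frac{1-\rho}{8v_{\max}^2(1+2\bar c)^2}\Big\}.$$
Choose parameters $\theta^{*i}$ with $V_i\theta^{*i}=p^{*i}$. Use the notation of Lemma 3.1 for the pair $\vec p_t,\vec p^{\,*}$.

Fix $i$, and write $\theta=\theta^i_t$ and $\theta^*=\theta^{*i}$. Let $g^*$ be the gradient $2V_i^\top(p^{*i}-q(\vec p^{\,*}))$ minus its smallest entry. Then $0\le g_k^*\le2g_{\max}$, and stability gives $\langle g^*,\theta^*\rangle=0$. Up to a constant shift, which does not affect (1), the current gradient is
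$$g=g^*+2V_i^\top(\Delta_i+u),\qquad\|g\|_\infty\le2g_{\max}.$$
Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
$$\mathrm{KL}(\theta^*\|\theta^i_{t+1})-\mathrm{KL}(\theta^*\|\theta)=\eta_i\langle g,\theta^*\rangle+\log\sum_k\theta_ke^{-\eta_ig_k}\le-\eta_i\langle g,\theta-\theta^*\rangle+\eta_i^2\sum_k\theta_kg_k^2.$$
The two terms on the right are controlled by
$$\langle g,\theta-\theta^*\rangle=\langle g^*,\theta\rangle+2\langle\Delta_i+u,\Delta_i\rangle,\qquad\sum_k\theta_kg_k^2\le4g_{\max}\langle g^*,\theta\rangle+8v_{\max}^2|\Delta_i+u|^2.$$
Because $4g_{\max}\eta_i\le1$, the total contribution of $\langle g^*,\theta\rangle$ is nonpositive. Also $|u|\le2\sum_ic_i|\Delta_i|\le2\sqrt{\bar cS}$, so $\sum_ic_i|\Delta_i+u|^2\le(1+2\bar c)^2S$.

Let $\Phi_t=\sum_i(c_i/\eta_i)\mathrm{KL}(\theta^{*i}\|\theta^i_t)$. Lemma 3.1 now gives
$$\Phi_{t+1}-\Phi_t\le-2(1-\rho)S+8\eta_*v_{\max}^2(1+2\bar c)^2S\le-(1-\rho)S.$$
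We have $\Phi_t\ge0$, and $\Phi_0<\infty$ at an interior state. Summing over $t$ proves the theorem. ∎

## C Proofs and Details in Section 4.2

*Proof of Lemma 4.4.* For small $\sigma>0$, give agent $i$ the $d+1$ affinely independent vectors
$$v_{i,0}=-\sigma\sum_{k=1}^d\gamma_k^{-1}W_ie_k,\qquad v_{i,k}=v_{i,0}+\gamma_kW_ie_k\quad(1\le k\le d).$$
Let the shared feature matrix contain the vectors of all agents. Put $F_i=\Lambda_i$ and $q^0=0$. The origin is the convex combination with weight $\sigma\gamma_k^{-2}$ on $v_{i,k}$ and the remaining weight on $v_{i,0}$. Hence the instance is realizable.

Define unnormalized weights $\pi^i$ to be $1$ on $v_{i,0}$, $\sigma\gamma_k^{-2}$ on $v_{i,k}$, and $\sigma^2$ on the other agents' vectors. For $w^i\in\mathbb R^d$, let $\theta^i_v\propto\pi^i_ve^{\langle v,w^i\rangle}$. The map $w^i\mapsto\theta^i$ is an embedding, because the columns affinely span $\mathbb R^d$. On its image, (1) is exactly
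$$w^i_{t+1}=w^i_t-2\nu_i\eta^{(t)}(p^i_t-q_t).\tag{4}$$
Put $z_i=W_i^\top w^i$. Dividing all weights by that of $v_{i,0}$ gives
$$p^i=v_{i,0}+\sigma\sum_k\gamma_k^{-1}e^{\gamma_kz_{i,k}}W_ie_k+O(\sigma^2)=\sigma W_i\psi_\gamma(z_i)+O(\sigma^2)$$
in $C^1$ on compact sets. So in the coordinates $z_i$, update (4) is an Euler step of length $2\sigma\eta^{(t)}$ for a vector field that tends to (2) in $C^1$ as $\sigma\to0$.

The only equilibrium of (2) is the origin. Indeed, at an equilibrium all $W_i\psi_\gamma(z_i)$ equal one vector in the kernel of $I+\sum_l\Lambda_l$. Choose a bounded neighborhood $O$ of the attractor on which the field is bounded away from zero. Fix $\sigma$ so small that this remains true for the perturbed field and Lemma 2.4(c) applies. Both conclusions also hold, with uniform constants, for all weights $\pi'$ near $\pi$.

Let $U$ be the set of states obtained from such $\pi'$ and from $z\in O'$. It is open, because $\pi'\mapsto\vec\theta$ is a submersion for each fixed $z$. The lower bound on the field bounds the excess loss from below. The growth estimate and the entropy pass through the embedding $z\mapsto\vec\theta$. This proves the claim for shared features.

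The same proof works if each agent uses only its own $d+1$ vectors. To make these linearly independent, append a coordinate equal to $1$ to each. On the new coordinate, let $F_i$ multiply by $c_i$ and let $q^0$ equal $1+\sum_ic_i$. Then $p^i-q$ vanishes in that coordinate, so the dynamics and the types are unchanged. If the $W_i$ are equal, these features are also shared. ∎

*Proof of Lemma 4.5.* We superimpose a slow chaotic motion on a rotation. The rotation keeps the matrix invertible.

**Step 1: the target field.** Take an Anosov flow on a compact manifold $\mathcal Y$, such as the suspension of a hyperbolic automorphism of the torus. Take a smooth embedding $\iota:\mathcal Y\to\mathbb R^{k-1}$ with $|\iota|\le1$. The map $(e^{\mathrm is},y)\mapsto\frac12e^{\mathrm is}(1,\iota(y))$ embeds $S^1\times\mathcal Y$ as a submanifold $\Gamma_0$ of the punctured unit ball in $\mathbb C^k=\mathbb R^{2k}$. Let $\Omega$ denote multiplication by $\mathrm i$.

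On $\Gamma_0$, let $f$ be the Anosov field on $\mathcal Y$, with no motion in $S^1$. Extend it to a thin tubular neighborhood by $f(\xi)=f(\hat\xi)-(\xi-\hat\xi)$, where $\hat\xi$ is the nearest point of $\Gamma_0$. Using rotation-invariant cutoffs, extend it to a smooth field that commutes with $e^{t\Omega}$ and equals $-\xi$ near the origin. The distance to $\Gamma_0$ decays as $e^{-t}$ in the tube. Hence $\Gamma_0$ is a chaotic attractor with $T=1$, where $E$ is the unstable bundle.

Fix $\delta_0>0$ so small that every time-dependent field within $3\delta_0$ of $f$, in $C^1$ on $|\xi|\le2$, has two properties. Its time-one map is close enough for Lemma 2.4(a), and the derivative of that map at the origin has norm less than one. Fix a polynomial map $P$ with $P(0)=0$ such that $\Omega P$ is within $\delta_0$ of $f$ in this norm. Let $\ell$ be its degree.

**Step 2: logistic variables generate polynomials.** For $K>0$ and small $u\in\mathbb R^{2k}$, consider
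$$\dot\xi=\Omega\xi,\qquad\dot\zeta=K\big(1+\langle u,\xi\rangle-e^\zeta\big),\qquad|\xi|\le3.$$
The equation for $e^{-\zeta}$ is linear. Solving it gives an invariant graph $\zeta=h(u;\xi)$, where
$$e^{-h(u;\xi)}=\int_0^\infty\exp\Big(-\tau-\int_0^\tau\langle u,e^{-t\Omega/K}\xi\rangle\,dt\Big)\,d\tau.$$
For small $u$ there is a convergent expansion $h=\sum_{l\ge1}h_l(u;\xi)$, with $h_l$ homogeneous of degree $l$ in each argument. As $K\to\infty$, dominated convergence shows that $h_l$ tends to $(-1)^{l-1}\langle u,\xi\rangle^l/l$, the corresponding term of $\log(1+\langle u,\xi\rangle)$.

Fix a finite set $\mathcal U$ of unit vectors such that the powers $\langle u,\xi\rangle^l$, $u\in\mathcal U$, span the homogeneous polynomials of degree $l$ for each $1\le l\le\ell$. Then fix $K$ so large that the $h_l(u;\cdot)$ span them too.

For $j=(u,a)\in\mathcal U\times[\ell]$ and small $s>0$, put $u_j=u$, $\gamma_j=sa$ and
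$$H_j(\xi)=\frac{h(\gamma_ju_j;\xi)}{\gamma_j}=\sum_{l\ge1}(sa)^{l-1}h_l(u;\xi).$$
These functions are bounded uniformly for small $s$. The Vandermonde matrix $(a^{l-1})_{a,l\le\ell}$ is invertible. So for each $u$ and $l\le\ell$, some linear combination of the $H_{(u,a)}$ equals $h_l(u;\cdot)+O(s)$ in $C^1$. We can therefore fix $s<\delta/\ell$ and vectors $b_j\in\mathbb R^{2k}$ such that $\Omega\sum_jb_jH_j$ is within $2\delta_0$ of $f$.

**Step 3: closing the loop.** For $z_0\in\mathbb R^{2k}$ and scalars $z_j$, consider
$$\dot z_j=K\big(\langle u_j,\psi_{\gamma_0}(z_0)\rangle-\psi_{\gamma_j}(z_j)\big),\qquad\dot z_0=\Omega\psi_{\gamma_0}(z_0)+\varepsilon\sum_jb_j\dot z_j,$$
where all coordinates of $z_0$ use the exponent $\gamma_0$. This system has the form $\dot z=-N\psi_\gamma(z)$, and $N$ does not depend on $\gamma_0$. As $\varepsilon\to0$, $N$ tends to a block triangular matrix $N_0$ with diagonal blocks $-\Omega$ and $KI$. This limit is invertible and independent of $s$ and $\delta$.

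First set $\gamma_0=0$, with $\psi_0$ the identity, and put $\xi=z_0-\varepsilon\sum_jb_jz_j$. Then
$$\dot\xi=\Omega\xi+\varepsilon\,\Omega\sum_jb_jz_j.$$
At $\varepsilon=0$, Step 2 shows that the graph $z_j=H_j(\xi)$ is invariant. The flow on it is a rotation, and the normal directions contract at the rates $Ke^{\gamma_jz_j}$. Cut off the terms containing $\varepsilon$ between $|\xi|=2$ and $|\xi|=3$, and apply Fenichel's theorem. For small $\varepsilon$ we obtain a $C^1$-close, locally invariant, normally contracting graph over $|\xi|\le2$, which contains the equilibrium at the origin. On this graph,
$$\dot\xi=\Omega\xi+\varepsilon f_\varepsilon(\xi),\qquad\|f_\varepsilon-f\|_{C^1}\le3\delta_0.$$

Choose $\varepsilon$ with $1/\varepsilon\in2\pi\mathbb N$ and $\|N-N_0\|<\delta$. The variable $\tilde\xi(\tau)=e^{-\tau\Omega/\varepsilon}\xi(\tau/\varepsilon)$ follows a time-dependent field within $3\delta_0$ of $f$, because $f$ commutes with the rotations. Its time-one map is the time-$1/\varepsilon$ map of $\xi$. By Step 1, the flow on the graph has a chaotic attractor near $\Gamma_0$ and a linearly stable origin.

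By Lemma 2.4(b) and normal contraction, both statements hold for the full system. Its Jacobian at the origin is $-N$, which gives the eigenvalue claim. By Lemma 2.4(a), the attractor persists for small $\gamma_0\in(0,\delta)$. It avoids the origin, and the uniform bound on the $H_j$ places it in a ball whose radius is independent of $\delta$. ∎

*Proof of Lemma 4.8.* Factor $T=L\Pi U$, with $L$ lower unitriangular, $U$ upper unitriangular and $\Pi$ positive diagonal. The matrix $Q=L^{-*}\Pi^{-1}L^{-1}$ is Hermitian positive definite, and $QT=L^{-*}U$ is upper unitriangular. Put $Q_\varepsilon=\Sigma_\varepsilon^{-1}Q\Sigma_\varepsilon^{-1}$. Then
$$Q_\varepsilon\Sigma_\varepsilon T\Sigma_\varepsilon=\Sigma_\varepsilon^{-1}(QT)\Sigma_\varepsilon=I+O(\varepsilon).$$
For small $\varepsilon$ it follows that
$$\frac d{dt}\,\xi^*(Q_\varepsilon\otimes I)\xi=-2\operatorname{Re}\,\xi^*(I+O(\varepsilon))H(t)\xi\le-h_-|\xi|^2.$$
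This quadratic Lyapunov function does not depend on $H$. ∎

## D Proofs and Details in Section 5

*Proof of Theorem 5.1.* For (a), put $\Delta_i=p^i_t-p^{*i}$ and $u=q(\vec p^{\,*})-q_t$. Stability gives $\langle p^i_t-q_t,\Delta_i\rangle\ge\langle\Delta_i+u,\Delta_i\rangle$. The first inequality follows from Lemma 3.1 with the comparator $p^{*i}$. The second follows in the same way from
$$|p^i_t-q_t|^2-|p^{*i}-q_t|^2=2\langle p^i_t-q_t,\Delta_i\rangle-|\Delta_i|^2.$$

For (b), take $\Lambda,a_*$ from Lemma 4.7. Let $F_j=R^j\Lambda R^{-j}$ and $q^0=0$, and let every class be the unit ball of $\mathbb R^3$. The unique stable profile is zero. Let $p^j_t=(-1)^tR^ja_*$. Then $q_t=-(-1)^tnP_0\Lambda a_*$ and $\langle p^j_t,q_t\rangle=\rho$. Since the signs alternate,
$$\mathrm{LReg}_j=2(1-\rho)T+O(1),\qquad\mathrm{Reg}_j=(1-2\rho)T+O(1).$$
In the stated ranges these are bounded above, while $S_t=nc$. An algorithm can follow this sequence until its regret exceeds the bound, and then switch to online gradient descent. It has sublinear regret against every bounded sequence, and in this instance it never switches.

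For (c), we have $p^i_t-q_t=\Delta_i+u$. Apply calibration with $g_i(p)=F_i(p)-F_i(p^*)$ and sum over $i$. Since $\sum_ig_i(p^i_t)=u$ and each $F_i$ is monotone, $\sum_i\langle\Delta_i+u,g_i(p^i_t)\rangle\ge|u|^2$. So the time average of $|u|^2$ tends to zero. Calibration with $g(p)=p-p^*$ shows that the average of $|\Delta_i|^2+\langle u,\Delta_i\rangle$ tends to zero. Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 5.2.* Use $\Lambda,a,b,\kappa$ from Lemmas 4.6 and 4.7. Put $q^0=0$, $F_j=R^j\Lambda R^{-j}\otimes I$ and
$$X=\frac{G+\kappa G^\top}{1-\kappa^2},\qquad V=a\otimes I+\varepsilon\,b\otimes X,\qquad V_j=(R^j\otimes I)V.$$
Expand the parameters as $\theta^j=\sum_{k=0}^{n-1}\omega^{kj}\hat\theta_k$. The gradient of agent $j$ is
$$g^j=2\sum_k\omega^{kj}\,V^\top(M_k\otimes I)V\hat\theta_k.$$
Since $V^\top(M_0\otimes I)V=\varepsilon(X-\kappa X^\top)=\varepsilon G$, part (a) follows.

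For $k\ne0$, we have $V^\top(M_k\otimes I)V=(a^\top M_ka)I+O(\varepsilon\|X\|)$. By Lemma 4.7(b), its Hermitian part is positive definite once $\varepsilon\|X\|$ is below a fixed constant. At a stable profile, $\langle g^j,\theta^j-\hat\theta_0\rangle\le0$ for each $j$, because the average $\hat\theta_0$ lies in the simplex. Summing over $j$ gives
$$\sum_{k\ne0}\operatorname{Re}\,\hat\theta_k^*V^\top(M_k\otimes I)V\hat\theta_k\le0.$$
Hence all agents have the same parameter $\theta$. Stability then says that $\langle G\theta,\theta'-\theta\rangle\ge0$ for all $\theta'$, which is the symmetric Nash condition. This proves (b).

Finding a symmetric equilibrium is PPAD-hard, by [5] and the standard symmetrization of bimatrix games. It remains to make the reduction rational when $n=2$, where $R=\operatorname{diag}(1,-1,-1)$. Since $\rho>1$ is strict, we may take $\Lambda$ rational and block diagonal, with spectrum inside $(\mu,\lambda)$ and $M$ still indefinite. Choose a rational $a$ near a nonzero null vector of the quadratic form. Then $a_1\ne0$, so adding a small rational multiple of $I$ to $\Lambda$ makes $a^\top Ma=0$. The other null direction is then rational, and so is $\kappa$. The proof of Lemma 4.7(b) applies unchanged. These constants do not depend on $G$, so the reduction takes polynomial time. ∎
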